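\documentclass[twocolumn,english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remrk}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cay}{\mathrm{cay}}

\begin{document}

\title{Finding Consistent Complex Subspaces in Smoothed Polynomial Time:
Special and Bounded-Rank Schubert Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In its geometric form, low-rank matrix completion asks for an
$r$-dimensional subspace that meets each of $n$ given subspaces. Dai,
Kerman and Milenkovic analyzed this search in rank one and under full
sampling, and left the general case open. We treat subspaces of $\C^m$
in every rank, provided that the number of conditions does not exceed
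the dimension of the Grassmann manifold. This is the range in which
general instances are solvable. For a Gaussian perturbation of size
$\sigma$ of any normalized input, our procedure finds, with probability
$1-\delta$ and in time polynomial in $m$, $1/\sigma$ and $1/\delta$, a
point from which Newton's method converges quadratically to an exact
solution. For each fixed rank, the same holds for every feasible
Schubert problem on the Grassmann manifold. These are analogues of
Smale's seventeenth problem for Schubert calculus. It follows that,
within the dimension count, the geometric objective can be driven below
$\epsilon$ on every instance in expected time polynomial in the size and
$1/\epsilon$. The procedure uses a damped homotopy that preserves a
K\"ahler volume, and it needs no exactly distributed starting point. The
guarantees concern complex solutions. They do not concern the recovery
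of a planted matrix.
\end{abstract}

\section{Introduction}

A matrix of low rank can be described by few parameters, and one often
has to fit such a matrix to partial measurements. When the measured
entries are random and sufficiently many, and the matrix is incoherent,
convex and nonconvex methods recover it efficiently
\cite{CR,KMO,GLM,Yan}. For arbitrary data, even finding one consistent
matrix is NP-hard \cite{Peeters}, and several relaxations remain hard
\cite{HMRW,CH}.

Dai, Kerman and Milenkovic \cite{DKM} proposed a geometric view of the
search for a consistent matrix. The measurements of column $i$ determine
a subspace $B_i$, and a consistent column space must meet every $B_i$.
Their objective adds up the squared sines of the smallest principal
angles between the candidate and the $B_i$. They proved that almost
every starting point is joined to a global minimum by a descending path
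in two cases: rank one, and full sampling. Both cases reduce to
eigenvalue problems. They asked for search procedures with guarantees
in greater generality.

In algebraic geometry, finding a subspace that meets given subspaces is
called a \emph{special Schubert problem}. Over $\C$, a solution exists
whenever the number of conditions is at most the dimension of the
Grassmann manifold. The Pieri and Littlewood--Richardson homotopies
\cite{HSS,LMSVV} compute all solutions of a general instance by
following one path per solution. There can be exponentially many
solutions already in rank two. Moreover, these works give no polynomial
bound on the cost of following even one path.

Such bounds are known for dense polynomial systems, where they answer
Smale's seventeenth problem \cite{SS,BP,BC,Lairez}, and for the
eigenpair problem \cite{ABBCS}. The randomized algorithms in this line
of work start from a random instance together with a \emph{uniformly
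chosen} solution. For a Schubert problem, such a pair has a density
given by a squared determinant with strongly dependent rows. We know no
efficient sampler for it in general. To our knowledge, no polynomial
bound was known for finding one solution of a random special Schubert
problem of arbitrary rank.

Our contributions are as follows.
\begin{enumerate}
\item We replace Newton continuation by a damped flow. The flow is
smooth at singular solutions, can be integrated in polynomial time, and
preserves an explicit probability measure.
\item We show that this measure does not have to be sampled. After
polynomially many trips to random instances, the law of the current
point is almost invariant under the flow, whether or not the walk has
mixed. Occasional Metropolis steps keep the point well conditioned. One
further trip then solves the actual input.
\item We obtain high-probability smoothed polynomial bounds over $\C$ in
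two scenarios: feasible special Schubert problems of arbitrary rank, and
arbitrary feasible Schubert problems of fixed rank. Within the dimension
count, the first scenario gives a worst-case guarantee for the complex
version of the objective of \cite{DKM}. It also gives exactly consistent
matrices for smoothed column-wise measurements.
\end{enumerate}

Several ingredients have precedents. The solution variety and the
great-circle homotopy come from \cite{SS,BP,BC}, and the input model from
smoothed analysis \cite{ST,BC}. The damping is Levenberg's \cite{Lev}.
Trips between random instances are used in monodromy solvers
\cite{Duff}, and refreshing a Gaussian velocity is the idea of hybrid
Monte Carlo \cite{HMC}. The use of entropy to obtain approximate
stationarity without mixing follows \cite{BCESZ,LMRRW}. The new steps
are the combination of these ideas through an exactly invariant volume,
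and the conditioning bounds for Schubert problems.

Section~\ref{sec:prelim} sets up the problem and its geometry.
Section~\ref{sec:flow} introduces the damped flow. The search procedure
and its guarantees are in Section~\ref{sec:main}, and
Section~\ref{sec:concl} concludes. The appendices contain the
conditioning bounds and the probabilistic estimates.

\section{Consistent Subspaces and Preliminaries}\label{sec:prelim}

Let $1\le r<m$ and $c=m-r$. The Grassmann manifold $\mathcal G_{m,r}$ of
$r$-dimensional subspaces of $\C^m$ has complex dimension $rc$. Vectors,
matrices and tuples of matrices carry the Euclidean norm. The linear
maps $D$, $\Pi$ and $M$ defined below carry the operator norm. A
standard complex Gaussian has density $\pi^{-1}e^{-|x|^2}$.

We count operations on real numbers. Arithmetic, comparisons, square
roots, exponentials, and uniform and Gaussian samples have unit cost.

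\subsection{The Geometric Objective}

Suppose that column $x_i$ of a matrix is measured as
$y_i=\Phi_ix_i\ne0$, where $\Phi_i\in\C^{q_i\times m}$ has full row rank.
In matrix completion, $\Phi_i$ selects $q_i$ entries. The subspace
\[
B_i=\{x\in\C^m:\ \Phi_ix\in\C y_i\}
\]
has dimension $m-q_i+1$. The objective of \cite{DKM}, taken over $\C$, is
\[
f_G(\mathscr U)=\sum_{i=1}^n\ \min_{u\in\mathscr U,\ \|u\|=1}
\mathrm{dist}(u,B_i)^2 .
\]
It makes sense for arbitrary nonzero subspaces $B_i$. Its $i$th term
vanishes on a subvariety of $\mathcal G_{m,r}$ of codimension
$k_i=\max\{0,c+1-\dim B_i\}$. The \emph{dimension count} is the condition
\begin{equation}\label{eq:count}
k_1+\cdots+k_n\le rc .
\end{equation}
If all $q_i\ge r$, it reads $\sum_iq_i\le r(m+n-r)$. The right side is
the number of degrees of freedom of a rank-$r$ matrix.

\subsection{Schubert Problems}

A \emph{Schubert problem} is specified by nonzero partitions
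$\lambda^1,\dots,\lambda^n$, where
$c\ge\lambda^i_1\ge\cdots\ge\lambda^i_r\ge0$. Put
$p_{ij}=r-j+\lambda^i_j$; these numbers decrease strictly in $j$. An
\emph{instance} is a tuple $A=(A_1,\dots,A_n)$ of complex $m\times m$
matrices. Write $A_i^{[p]}$ for the first $p$ rows of $A_i$. The task is
\begin{align*}
(P):\ &\mbox{find }\mathscr U\in\mathcal G_{m,r}\mbox{ such that}\\
&\dim\big(\mathscr U\cap\ker A_i^{[p_{ij}]}\big)\ge j
\quad\mbox{for all }i,j .
\end{align*}
The problem is \emph{special} if $\lambda^i=(k_i,0,\dots,0)$ for all $i$.
The conditions with $j\ge2$ are then automatic, and $(P)$ asks for a
zero of $f_G$ with $B_i=\ker A_i^{[r-1+k_i]}$. Rows of $A_i$ that do not
occur in $(P)$ may be filled with Gaussians.

The problem is \emph{feasible} if the product of the Schubert classes of
the $\lambda^i$ is nonzero. We use three classical facts
\cite{Kleiman,Fulton}.
\begin{itemize}
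\item A feasible problem has a solution whenever all $A_i$ are
invertible. For an infeasible problem, almost no instance has a
solution.
\item By Pieri's rule, a special problem is feasible if and only if
\eqref{eq:count} holds.
\item A feasible problem with $\sum_{i,j}\lambda^i_j<rc$ stays feasible
when the partition $(1,0,\dots,0)$ is appended.
\end{itemize}
From now on the problem is feasible. After appending such partitions,
with Gaussian matrices, we may assume that $\sum_{i,j}\lambda^i_j=rc$.
Then $n\le m^2/4$, and the instances form a space $\C^N$ with
$N=nm^2\le m^4/4$.

\subsection{The Manifold of Solved Instances}

Set $d=1$ for special problems and $d=r$ otherwise. Let $\mathcal X$ be
the compact complex manifold whose points consist of a subspace
$\mathscr U\in\mathcal G_{m,r}$ and $n$ flags
$\mathscr W_{i1}\subset\cdots\subset\mathscr W_{id}\subseteq\mathscr U$
with $\dim\mathscr W_{ij}=j$. Define
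$\Gamma\subset\mathcal X\times\C^N$ by the equations
\[
A_i^{[p_{ij}]}\mathscr W_{ij}=0\qquad(i\le n,\ j\le d).
\]
It is a holomorphic vector bundle over $\mathcal X$. A subspace solves
$(P)$ exactly when it can be completed to a point of $\Gamma$ over $A$,
since the flags can be chosen one step at a time.

\medskip
\noindent\textbf{States.} Let
$\mathcal Z_i=\{(a,j):j\le d,\ a\le p_{ij}\}$. Let $\mathcal P_i$ keep the
entries of a matrix in the positions $\mathcal Z_i$ and set the others
to zero. Let $\mathcal L_i\subset\C^{m\times m}$ be its kernel. A
\emph{state} is a point $z=(Q,(Q_i),(T_i))$ of
\[
\mathcal S=U(m)\times U(r)^n\times\textstyle\prod_i\mathcal L_i .
\]
Put
\[
R_i=Q\,\diag(Q_i,I_c),\qquad A_i(z)=T_iR_i^* .
\]
Let $\mathscr U$ be spanned by the first $r$ columns of $Q$, and
$\mathscr W_{ij}$ by the first $j$ columns of $R_i$. This defines a
surjection $\mathcal S\to\Gamma$. Its fibers are the orbits of the
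compact group $\mathcal K$ of frame changes
\begin{gather*}
Q\mapsto Q\,\diag(u,u'),\qquad Q_i\mapsto u^*Q_iu_i,\\
T_i\mapsto T_i\,\diag(u_i,u'),
\end{gather*}
where $u\in U(r)$, $u'\in U(c)$ and $u_i\in U(1)^d\times U(r-d)$. The
product $dz$ of Haar probability measures and Lebesgue measure is
invariant under $\mathcal K$. Note that $\|A(z)\|=\|T\|$.

\medskip
\noindent\textbf{Tangent vectors.} Let $v=(Z,(\xi_i))$, where
$Z\in\C^{c\times r}$ and each $\xi_i\in\C^{r\times r}$ is strictly lower
triangular and supported in the first $d$ columns. The motion
\begin{equation}\label{eq:motion}
\dot Q=Q\begin{bmatrix}0&-Z^*\\ Z&0\end{bmatrix},\qquad
\dot Q_i=Q_i(\xi_i-\xi_i^*)
\end{equation}
identifies these $v$ with the tangent vectors of $\mathcal X$. The space
of such motions is invariant under $\mathcal K$. We have
$\dot R_i=R_i\Theta_i$, where
\[
\Theta_i=\begin{bmatrix}\xi_i-\xi_i^*&-(ZQ_i)^*\\ ZQ_i&0\end{bmatrix}.
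\]
The \emph{Jacobian} at $z$ is the complex linear map $D$ given by
\begin{equation}\label{eq:D}
(Dv)_i=\mathcal P_i\left(T_i\begin{bmatrix}\xi_i\\ ZQ_i\end{bmatrix}\right).
\end{equation}
It is square, because
$\dim\mathcal X=rc+n\sum_{j\le d}(r-j)=\sum_i|\mathcal Z_i|$. Formula
\eqref{eq:D} still makes sense when the $Q_i$ are replaced by arbitrary
$r\times r$ matrices $g_i$. We regard $J=\det D$ as a polynomial in
$(g,T)$.

\begin{lemma}\label{lem:tangent}
\begin{enumerate}
\item The tangent vectors of $\Gamma$ are the pairs $(v,\dot A)$ with
$\mathcal P_i(\dot A_iR_i)=-(Dv)_i$ for all $i$.
\item The polynomial $J$ is not zero.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Differentiating $T_i=A_iR_i$ gives $\dot T_i=\dot A_iR_i+T_i\Theta_i$, and
the constraint is $\mathcal P_i\dot T_i=0$. The term $\xi_i^*$ adds
earlier columns of $T_i$ to later ones. It does not contribute to
$\mathcal P_i(T_i\Theta_i)$, since $p_{ij}$ decreases in $j$. This proves
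the first part.

By feasibility, the image of $\Gamma\to\C^N$ has positive measure. By
Sard's theorem, the differential of this map is onto at some point. At
that point $D$ is onto.
\end{IEEEproof}

\section{From Newton Continuation to a Damped Flow}\label{sec:flow}

\subsection{Why Plain Continuation Is Not Enough}

Newton continuation prescribes $\dot A$ and obtains $v$ by inverting
$D$. Its cost is governed by $\|D^{-1}\|$ along the path. The usual
analysis averages this quantity over all solutions of the starting
instance. It says little about a solution that we can actually
construct, which is one among exponentially many. Damping bounds the
cost of every path. Over $\C$, it also retains the invariance on which
the averaging rests.

\medskip
\emph{Example 1:} Let $x^2=a$, and let $a$ move with constant velocity
$b$. Continuation gives $\dot x=b/(2x)$, which is singular at the origin.
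The damped equation
\[
\dot x=\frac{2\bar xb}{4|x|^2+\rho},\qquad\rho>0,
\]
is smooth. On $\C$ it preserves the measure with density $4|x|^2+\rho$,
because the field $2\bar xb$ has zero divergence.

\subsection{A Measure-Preserving Flow}

Give $\mathcal X$ the K\"ahler metric induced by the product of the
Grassmann manifolds that contain $\mathscr U$ and the $\mathscr W_{ij}$.
It is
\[
v^*Hv=\|Z\|^2+\sum_{i}\sum_{j\le d}\|\Theta_i^{(j)}\|^2,
\]
where $\Theta_i^{(j)}$ is the block of $\Theta_i$ with row indices greater
than $j$ and column indices at most $j$. Thus
$I\preceq H\preceq m^3I$. For $\rho>0$, give $\Gamma$ the metric
\begin{equation}\label{eq:metric}
\|\dot A\|^2+\rho\,v^*Hv .
\end{equation}
This metric is K\"ahler, since $\Gamma$ is a complex submanifold of a
product of K\"ahler manifolds.

For $b\in\C^N$, let $V_b$ be the tangent vector of $\Gamma$ that minimizes
$\|\dot A-b\|^2+\rho\,v^*Hv$. With $\beta=(\mathcal P_i(b_iR_i))_i$, it
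lifts to $\mathcal S$ through \eqref{eq:motion} and
\begin{equation}\label{eq:field}
\begin{split}
v&=-(D^*D+\rho H)^{-1}D^*\beta,\\
\dot T_i&=(I-\mathcal P_i)(b_iR_i+T_i\Theta_i).
\end{split}
\end{equation}
Write $\Pi_zb$ for the component $\dot A$ of $V_b$. Then $\Pi_z$ is the
compression of an orthogonal projection to $\C^N$. Hence it is
self-adjoint and $0\preceq\Pi_z\preceq I$. Comparing the minimizer with
$v=-D^{-1}\beta$ gives
\begin{equation}\label{eq:defect}
\|I-\Pi_z\|\le\min\big\{1,\sqrt{\rho m^3}\,\|D^{-1}\|\big\}.
\end{equation}

Fix a center $\hat A\in\C^N$ and a width $\tau>0$. Put
$a(z)=A(z)-\hat A$. Let $\gamma$ be the law of $\tau$ times a standard
Gaussian vector in $\C^N$. Define a probability measure on $\mathcal S$
by
\begin{equation}\label{eq:nu}
\begin{split}
\nu(dz)&\propto W(z)\,e^{-\|a(z)\|^2/\tau^2}\,dz,\\
W(z)&=\det(D^*D+\rho H).
\end{split}
\end{equation}
The \emph{damped flow} on $\mathcal S\times\C^N$ is
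\begin{equation}\label{eq:flow}
\dot z=V_b(z),\qquad\dot b=-\Pi_z\,a(z).
\end{equation}

\begin{thm}\label{thm:flow}
Equation \eqref{eq:flow} defines a flow $\Psi_t$ for all real $t$. It
preserves the energy $\mathcal E=\|a(z)\|^2+\|b\|^2$ and the measure
$\nu\otimes\gamma$. Every trajectory $(z_t,b_t)$ satisfies
\begin{equation}\label{eq:track}
\|A(z_{\pi/2})-\hat A-b_0\|\le\sqrt{\mathcal E}
\int_0^{\pi/2}\|I-\Pi_{z_t}\|\,dt .
\end{equation}
\end{thm}
\begin{IEEEproof}
We have $\dot a=\Pi b$ and $\dot b=-\Pi a$ with $\Pi$ self-adjoint, so
$\mathcal E$ is constant. Its level sets are compact, so the flow exists
for all time. The pair $(a,b)$ obeys the rotation equation
$(\dot a,\dot b)=(b,-a)$ with an error of norm at most
$\sqrt{\mathcal E}\|I-\Pi\|$. Variation of constants gives
\eqref{eq:track}.

Next we compute the volume of \eqref{eq:metric}. The fibers of
$\Gamma\to\mathcal X$ carry their Euclidean metric. By
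Lemma~\ref{lem:tangent}, the shortest tangent vector over $v$ has squared
length $v^*(D^*D+\rho H)v$. Under Haar measure, $\mathscr U$ is uniform and
its $n$ flags are independent and uniform. This law is proportional to
the volume of the metric $\|v\|^2$ on $\mathcal X$. Hence the volume of
$\Gamma$ is proportional to the image of $W\,dz$.

For fixed $b$, the field $V_b$ is the gradient of
$\mathrm{Re}\langle b,A\rangle$ on $\Gamma$. The real part of a holomorphic
function on a K\"ahler manifold is harmonic, so $V_b$ has zero
divergence. The equation for $\dot b$ does not involve $b$. Therefore the
flow preserves the product volume on $\Gamma\times\C^N$. As it preserves
$\mathcal E$, it also preserves the image of $\nu\otimes\gamma$.

Finally, the lifted flow commutes with $\mathcal K$, and a
$\mathcal K$-invariant measure is determined by its image in the
quotient. Thus $\nu\otimes\gamma$ itself is preserved.
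\end{IEEEproof}

\subsection{Computations Related to the Flow}\label{sub:comp}

\noindent\textbf{Integration.} Suppose that $m$, $1/\rho$, $\|\hat A\|$ and
$\mathcal E$ are at most $P^{O(1)}$ for some $P\ge2$. The field in
\eqref{eq:flow} is rational in the real coordinates. Its only division
is the inversion of $D^*D+\rho H\succeq\rho I$. It therefore extends
holomorphically to a complex neighborhood of radius $P^{-O(1)}$ of the
trajectory, where it is bounded by $P^{O(1)}$.

By Cauchy's estimates, a Taylor step of order $k$ and suitable length
$P^{-O(1)}$ has error at most $2^{-k}$. Its coefficients are obtained by
power series arithmetic in $(Pk)^{O(1)}$ operations. By Gr\"onwall's
inequality, errors grow by a factor of at most $\exp(P^{O(1)})$ over a
time $P^{O(1)}$. Hence $\Psi_t$ can be computed for such times, with error
$2^{-k}$, in $(Pk)^{O(1)}$ operations. The unitary factors are
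orthonormalized after each step.

\medskip
\noindent\textbf{Certification.} Call a state $z$ an \emph{approximate
solution} of the instance $A$ if $D$ is invertible and
\begin{equation}\label{eq:cert}
64\,(1+\|D^{-1}\|)^2\,(1+\|A\|)\,\|A-A(z)\|\le1 .
\end{equation}
To explain the name, consider the square quadratic system
\[
\mathcal F(v)_i=\mathcal P_i\left(A_iQ\begin{bmatrix}I_r\\ Z\end{bmatrix}
Q_i(I+\xi_i)\right).
\]
At any zero of $\mathcal F$, the columns of $Q[I_r;Z]$ span a solution of
$(P)$. Both $\|\mathcal F(0)\|$ and the operator norm of
$\mathcal F'(0)-D$ are at most $\|A-A(z)\|$, and $\mathcal F'$ has
Lipschitz constant at most $L=2\|A\|$. So \eqref{eq:cert} implies
$L\|\mathcal F'(0)^{-1}\|^2\|\mathcal F(0)\|\le1/8$. By Kantorovich's
theorem \cite{Ortega}, a value below $1/2$ guarantees that Newton's method
started at $v=0$ converges quadratically to a zero. Accuracy $\epsilon$ is
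then reached in $O(\log\log(1/\epsilon))$ iterations.

\section{Performance Guarantees}\label{sec:main}

For $0<\sigma\le1$, a random instance is \emph{$\sigma$-smoothed} if its
entries are independent complex Gaussians whose means have modulus at
most one and whose variances lie in $[\sigma^2,1]$. The means are
arbitrary, and the procedure does not know them.

\begin{thm}\label{thm:main}
Consider a feasible Schubert problem on the complex Grassmann manifold
$\mathcal G_{m,r}$. There is a randomized procedure which, given
$\sigma$, $\delta\in(0,1)$ and a $\sigma$-smoothed instance, performs at
most $(m/(\sigma\delta))^{C}$ operations and returns an approximate
solution with probability at least $1-\delta$. The exponent is as
follows.
\begin{enumerate}
\item \emph{(special problems of arbitrary rank)}: $C$ is an absolute
constant.
\item \emph{(arbitrary problems of fixed rank)}: $C$ depends only on $r$.
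\end{enumerate}
The probability is over the instance and the choices of the procedure.
\end{thm}

The proof is given in Section~\ref{sub:proof}. Since \eqref{eq:cert} can
be tested, one may run the procedure with $\sigma=\delta=2^{-j}$ for
$j=1,2,\dots$ until it succeeds. For almost every instance, this search
halts with probability one.

The first case has two consequences for the problem of \cite{DKM}. The
first of them needs no randomness in the input.

\begin{cor}\label{cor:worst}
Let $B_1,\dots,B_n$ be any nonzero subspaces of $\C^m$ that satisfy
\eqref{eq:count}, and let $0<\epsilon<1$. A subspace
$\mathscr U\in\mathcal G_{m,r}$ with $f_G(\mathscr U)\le\epsilon$ can be
found in expected time $(mn/\epsilon)^{O(1)}$, with an exponent
independent of $r$.
\end{cor}
\begin{IEEEproof}
Discard the indices with $k_i=0$, whose terms vanish identically. Let
$\bar A_i$ have orthonormal rows and kernel $B_i$. Apply
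Theorem~\ref{thm:main} with $\delta=1/4$ to the matrices
$\bar A_i+\sigma G_i$, where the $G_i$ are standard Gaussian and
$\sigma^2=\epsilon/(8m^4)$. The exact solution contains unit vectors $u_i$
with $\bar A_iu_i=-\sigma G_iu_i$. With probability at least $3/4$,
\[
f_G(\mathscr U)\le\sum_i\|\bar A_iu_i\|^2\le\sigma^2\|G\|^2\le\epsilon/2 .
\]
Refine by Newton's method, test whether the middle sum is at most
$\epsilon$, and repeat on failure.
\end{IEEEproof}

\begin{cor}\label{cor:sensing}
Let $r<q_i\le m$ and $\sum_iq_i\le r(m+n-r)$. Fix nonzero vectors
$y_i\in\C^{q_i}$ and matrices $\bar\Phi_i\in\C^{q_i\times m}$ of operator
norm at most one. Let $\Phi_i=\bar\Phi_i+\sigma G_i$, with independent
standard Gaussian $G_i$ and $0<\sigma\le1$. With probability at least
$1-2\delta$, one can compute to accuracy $\epsilon$, relative to
$\max_i\|y_i\|$, a complex matrix $[x_1,\dots,x_n]$ of rank at most $r$
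with
\[
\Phi_ix_i=y_i,\qquad\|x_i\|\le\sigma^{-1}\sqrt{n/\delta}\,\|y_i\| .
\]
The time is polynomial in $m$, $1/\sigma$, $1/\delta$ and
$\log(1/\epsilon)$.
\end{cor}
\begin{IEEEproof}
Complete the row $y_i^*/\|y_i\|$ to a unitary matrix by adding rows $N_i$.
The matrices $N_i\Phi_i$ give a $\sigma$-smoothed special instance.
Solving it yields unit vectors $u_i\in\mathscr U$ with
$\Phi_iu_i=\alpha_iy_i/\|y_i\|$, where $\alpha_i=y_i^*\Phi_iu_i/\|y_i\|$.
The rows $y_i^*\Phi_i$ are independent of the instance. Hence
$|\alpha_i|<\sigma\sqrt{\delta/n}$ has conditional probability at most
$\delta/n$. Take $x_i=\|y_i\|u_i/\alpha_i$.
\end{IEEEproof}

\begin{remrk}\label{rem:closure}
For unperturbed entry sampling, a small value of $f_G$ need not yield a
consistent matrix. The closure theorem of \cite{DKM} holds for one
column, but its extension to several columns fails. Take $m=4$ and $r=2$.
Observe the columns $(1,1,1,1)^T$ and $(1,2,3,4)^T$ once in rows $1$--$3$
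and once in rows $2$--$4$. The only consistent plane is the one they span.
Yet $f_G$ also vanishes on $\mathrm{span}(e_1,e_4)$. Such coordinate zeros
are common under \eqref{eq:count}. Corollary~\ref{cor:worst} is therefore
a statement about the geometric problem for arbitrary subspaces, while
Corollary~\ref{cor:sensing} produces actual matrices.
\end{remrk}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proof}

The two cases enter only through the following property. It says that a
badly conditioned state must be close to a fixed hypersurface.

\medskip
\textbf{\emph{Assumption I}} (with exponent $C_0$): There is a nonzero
polynomial $f$ on $(\C^{r\times r})^n\times\prod_i\mathcal L_i$, of degree
at most $m^{C_0}$, with the following property. If $\Lambda\ge m$,
$\|T\|\le\Lambda$, the $Q_i$ are unitary, and $f$ has no zero within
distance $1/\Lambda$ of $((Q_i),T)$, then $\|D^{-1}\|\le\Lambda^{C_0}$.
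\medskip

\begin{thm}\label{thm:special}
\emph{(Special Case)} Every feasible special problem satisfies
Assumption~I with an absolute exponent.
\end{thm}

\begin{thm}\label{thm:bounded}
\emph{(Fixed-Rank Case)} Every feasible problem satisfies Assumption~I
with an exponent that depends only on $r$.
\end{thm}

These theorems are proved in Appendices~\ref{app:special}
and~\ref{app:bounded}. We now suppose that Assumption~I holds. Let
$P\ge\max\{m,1/\sigma\}$ be larger than a constant that depends on $C_0$.
We describe a procedure that takes polynomial time in $P$ and fails with
probability $O(1/P)$. Taking $P$ to be a large multiple of
$m/(\sigma\delta)$ then proves the theorem.

Set $\tau=P^{-4}$. The damping $\rho$, the step size $h$ and the integers
$s$ and $\ell$ are chosen below.

A \emph{Metropolis step} is defined as follows. Fix real orthonormal
coordinates on $\mathfrak u(r)^n\times\prod_i\mathcal L_i$, where
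$\mathfrak u(r)$ is the space of skew-Hermitian matrices. Draw
$((\zeta_i),(Y_i))$ with independent coordinates uniform on $[-1,1]$, and
draw $t$ uniformly from $[0,h]$. With $\cay(x)=(I+x)(I-x)^{-1}$, propose
\[
Q_i\mapsto Q_i\,\cay(t\zeta_i),\qquad T_i\mapsto T_i+tY_i .
\]
Accept with probability equal to the ratio of the new to the old density
in \eqref{eq:nu}, truncated at one. Since $\cay(-x)=\cay(x)^{-1}$, the
proposal is symmetric with respect to $dz$. The step therefore preserves
$\nu$.

On input $A$, the search procedure is the following.
\begin{enumerate}
\item Set $\hat A=A+\tau G$, with $G$ standard Gaussian.
\item Draw $Q$ and the $Q_i$ from Haar measure, and $T$ uniformly from the
unit ball. Draw $j$ uniformly from $\{1,\dots,\ell\}$.
\item Perform $j-1$ rounds, each consisting of two parts.
\begin{enumerate}
\item Make $s$ Metropolis steps.
\item Draw $b$ from $\gamma$ and $t$ uniformly from $[0,\pi]$. Replace $z$
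by the first component of $\Psi_t(z,b)$.
\end{enumerate}
\item Make $s$ Metropolis steps.
\item Return the first component of $\Psi_{\pi/2}(z,A-\hat A)$ if it
satisfies \eqref{eq:cert}.
\end{enumerate}

In the next three lemmas, $\hat A$ is fixed with $\|\hat A\|\le P^3$, and
$e^{-P}\le\rho\le1$. Let $\mu_j$ be the law of the state after $j-1$
rounds, and $\mu_j'$ its law after $s$ further Metropolis steps.

\begin{lemma}\label{lem:warm}
There is an absolute constant $c_1\ge3$ such that the law $\mu$ of the
state after any given move in Steps 2--4 satisfies
\[
\mu\le\exp(P^{c_1})\,\nu,\qquad\mu(\|T\|>P^{c_1})\le e^{-P}.
\]
\end{lemma}

\begin{lemma}\label{lem:metro}
There are an absolute constant $c_2$ and a constant $C_1$, depending only
on $C_0$, such that the following holds for $h=P^{-c_2}$ and
$s=\lceil P^{c_2}\rceil$. For all $j$ and all $0<\theta<1$,
\[
\mu_j'\big(\|D^{-1}\|>(P/\theta)^{C_1}\big)\le\theta+e^{-P/2}.
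\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prob}. It is essential that
their constants do not depend on $\rho$. The next lemma replaces exact
sampling of the starting point. We write $\TV$ for total variation
distance and $\KL$ for relative entropy.

\begin{lemma}\label{lem:inv}
Let $\bar\mu=\ell^{-1}\sum_{j=1}^{\ell}\mu_j'$ be the law after Step 4. For
every $t\in[0,\pi/2]$,
\[
\TV\big((\Psi_t)_*(\bar\mu\otimes\gamma),\ \bar\mu\otimes\gamma\big)
\le3\sqrt{P^{c_1}/\ell}.
\]
\end{lemma}
\begin{IEEEproof}
Put $\Delta_j=\KL(\mu_j\|\nu)-\KL(\mu_{j+1}\|\nu)$. All moves preserve
$\nu$, so none of them increases the relative entropy. By
Lemma~\ref{lem:warm}, $\sum_j\Delta_j\le P^{c_1}$.

Fix $j$ and let $\omega_u=(\Psi_u)_*(\mu_j'\otimes\gamma)$. By
Theorem~\ref{thm:flow},
$\KL(\omega_u\|\nu\otimes\gamma)=\KL(\mu_j'\|\nu)$. If $u$ is uniform on
$[0,\pi]$, the first marginal of $\E_u\omega_u$ is $\mu_{j+1}$. Subtracting
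the average of $\int\log(d\mu_{j+1}/d\nu)\,d\omega_u$ gives
\begin{align*}
\E_u\KL(\omega_u\|\mu_{j+1}\otimes\gamma)
&=\KL(\mu_j'\|\nu)-\KL(\mu_{j+1}\|\nu)\\
&\le\Delta_j .
\end{align*}
By Pinsker's inequality,
$\E_u\TV(\omega_u,\mu_{j+1}\otimes\gamma)\le\sqrt{\Delta_j/2}$.

The flow is invertible, so
$\TV(\omega_t,\omega_0)=\TV(\omega_{u+t},\omega_u)$ for every $u$. Average
over $u\in[0,\pi/2]$ and use the triangle inequality. This yields
$\TV(\omega_t,\omega_0)\le4\sqrt{\Delta_j/2}\le3\sqrt{\Delta_j}$. Averaging
over $j$ completes the proof.
\end{IEEEproof}

Now choose
\begin{gather*}
\theta=P^{-4C_1-c_1-5},\qquad
\rho=m^{-3}\theta^2(\theta/P)^{2C_1},\\
\ell=\lceil9P^{c_1}/\theta^2\rceil .
\end{gather*}
For large $P$ we have $\rho\ge e^{-P}$ and $\theta\ge e^{-P/2}$. Four
observations finish the proof.

\begin{enumerate}
\item \emph{The input acts as a fresh velocity.} Given $G$, the law of
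$\hat A$ is a translate of the law of $A$ by $\tau G$. These two laws have
total variation distance at most $\tau\|G\|/\sigma$. The mean of this bound
is at most $\tau\sqrt N/\sigma\le1/P$. At a cost of $1/P$ in probability, we
may thus assume that $\hat A$ is $\sigma$-smoothed and that
$b_0=A-\hat A$ is independent of $\hat A$, with law $\gamma$. Since
$\E\|\hat A\|^2\le2N$, we may further fix $\hat A$ with
$\|\hat A\|\le P^3$. Steps 2--4 do not use $b_0$. Hence Step 5 starts from
the law $\bar\mu\otimes\gamma$.

\item \emph{The last trip ends near the input.} Let $z_t$ be its
trajectory. By Lemma~\ref{lem:inv}, the law of $z_t$ is within $\theta$ of
$\bar\mu$ for each $t\le\pi/2$. Lemma~\ref{lem:metro} and
\eqref{eq:defect} give $\E\|I-\Pi_{z_t}\|\le4\theta$. By Markov's
inequality, the integral in \eqref{eq:track} is at most $P\theta$ with
probability $1-O(1/P)$. Also, $\|b_0\|\le1$ and
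$\sqrt{\mathcal E}\le3P^{c_1}$ except with probability $2e^{-P}$. On these
events,
\[
\|A(z_{\pi/2})-A\|\le3P^{c_1+1}\theta=3P^{-4C_1-4}.
\]

\item \emph{The end point is well conditioned.} Apply
Lemma~\ref{lem:metro} with $1/P$ in place of $\theta$, together with
Lemma~\ref{lem:inv}. With probability $1-O(1/P)$, the Jacobian at
$z_{\pi/2}$ satisfies $\|D^{-1}\|\le P^{2C_1}$. As $\|A\|\le2P^3$, the left
side of \eqref{eq:cert} is $O(1/P)$.

\item \emph{The procedure can be simulated.} There are polynomially many
moves. Except with probability $P^{O(1)}e^{-P}$, all of them start with
$\|T\|\le P^{c_1}$, and all velocities drawn have norm at most one. We abort
a run whose state exceeds twice this bound. In this region the proposals
and the logarithm of the density are $P^{O(1)}$-Lipschitz. Drive the exact
and the numerical process by the same random numbers. By
Section~\ref{sub:comp}, Taylor steps of order $P^{O(1)}$ keep them within
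$e^{-P}$ of each other while their acceptance decisions agree. Each
decision differs with probability at most $P^{O(1)}e^{-P}$. The final error
is absorbed by the slack in \eqref{eq:cert}.
\end{enumerate}
Together with Theorems~\ref{thm:special} and~\ref{thm:bounded}, this
proves Theorem~\ref{thm:main}.

\subsection{The General Framework}

The argument above establishes a slightly more general statement.

\begin{cor}
\emph{(General Cases)} The conclusion of Theorem~\ref{thm:main} holds for
every feasible Schubert problem that satisfies Assumption~I, with $C$
depending only on $C_0$.
\end{cor}

\begin{remrk}
We do not obtain an exponent independent of $r$ for arbitrary
partitions. Our exponents are large, and our bound holds with high
probability, whereas Smale's original formulation asks for a bound on the
expected time. Complex scalars are used in Theorem~\ref{thm:flow}. On a
real solution manifold, the divergence of $V_b$ contains a mean curvature
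term, and real solutions may fail to exist.
\end{remrk}

\section{Conclusion}\label{sec:concl}

A complex subspace that meets given subspaces can be found in smoothed
polynomial time, with high probability, in every rank and throughout the
range allowed by the dimension count. The same is true of all feasible
Schubert problems of fixed rank. The method needs an invariant measure
for the damped flow and a conditioning bound away from a hypersurface. It
needs neither an exact sampler nor a mixing estimate. Arbitrary partitions
in growing rank, real solutions, and nondegenerate solutions for
unperturbed entry sampling are not covered.

\appendices

\section{Proof of Theorem \ref{thm:special}}\label{app:special}

The idea is to locate a cycle of large blocks in $D^{-1}$ and to turn it
into a small perturbation that makes $D$ singular. Cycles play a similar
role in bounds on the componentwise distance to singularity \cite{Rump}.

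Here $d=1$. Let $p_i=r-1+k_i\le m-1$. Write the first $p_i$ rows of $T_i$
as $[0,E_i,F_i]$, where $E_i$ has $r-1$ columns and $F_i$ has $c$ columns.
Let $w_i$ be the first column of $g_i$. The entries of $E_i$, $F_i$ and
$w_i$ are independent variables. Viewing $\xi_i$ as a vector in
$\C^{r-1}$, we have
\[
(Dv)_i=E_i\xi_i+F_iZw_i .
\]
Since $\sum_ik_i=rc$ and $k_i\le c$, we have $n\ge r$.

Write the component $Z$ of $D^{-1}\beta$ as $\sum_iZ_i(\beta_i)$. Let
$\kappa_i$ be the Frobenius norm of the linear map $Z_i$. Let $\kappa_{ji}$
be that of the map $\beta_i\mapsto Z_i(\beta_i)w_j$. By Cramer's rule, every
entry of these maps is a polynomial divided by $J$.

Let $f$ be the product of $J$, of all these numerators that are not
identically zero, and of the determinants of the top
$(r-1)\times(r-1)$ blocks of the $E_i$. It is nonzero by
Lemma~\ref{lem:tangent}, and its degree is $m^{O(1)}$.

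Fix a point as in Assumption~I, and call it the center. We write
$x\lesssim y$ for $x\le\Lambda^{O(1)}y$, with an absolute exponent. Let
$\mathcal B$ be the ball of radius $1/(2\Lambda\deg f)$ about the center.
Restricting to complex lines and factoring shows that, on $\mathcal B$, the
modulus of each factor of $f$ is within a factor of two of its central
value. Consequently, all $\kappa_i$ and $\kappa_{ji}$ are within a factor of
four of their central values. It suffices to prove an inequality between
them at any one point of $\mathcal B$.

Number the indices so that $\kappa_1\ge\cdots\ge\kappa_n$ at the center. By
increasing small singular values, we find a point of $\mathcal B$ at which
$[w_1,\dots,w_r]$ and all matrices $[E_i,F_i]$ have least singular value
$\gtrsim1$. The latter have full row rank, as $p_i\le m-1$. We derive two
inequalities at this point.

First, every $Z$ satisfies $\|Z\|\lesssim\max_{j\le r}\|Zw_j\|$. Hence
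\begin{equation}\label{eq:A1}
\kappa_i\lesssim\max_{j\le r}\kappa_{ji}\qquad\mbox{for all }i .
\end{equation}

Second, fix an entry of $Z$, and let the row vector $a_i$ be the
corresponding row of $Z_i$. The identity
$Z=\sum_iZ_i(E_i\xi_i+F_iZw_i)$ holds for all $Z$ and $\xi$. It shows that
$a_iE_i=0$ for all $i$, and that $\sum_iw_ia_iF_i$ has one entry equal to
one and all others zero. The first fact gives
$\|a_i\|\lesssim\|a_iF_i\|$. The second gives
\[
\max_{i<r}\|a_iF_i\|\lesssim1+\max_{i\ge r}\|a_i\| .
\]
Summing over the entries of $Z$ and returning to the center, we obtain
\begin{equation}\label{eq:A2}
\kappa_1\lesssim1+\kappa_r .
\end{equation}
For $r=1$ this is trivial.

The rest of the argument takes place at the center. We claim that
$\kappa_r\lesssim1$, and may assume $\kappa_r>0$. By \eqref{eq:A1}, for each
$i\le r$ there is $j(i)\le r$ with $\kappa_{j(i),i}\gtrsim\kappa_r$. The map
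$i\mapsto j(i)$ has a cycle $\mathcal C$, possibly of length one.

Consider vectors $\beta$ supported on the blocks in $\mathcal C$, and write
$v=D^{-1}\beta=(Z,\xi)$. Each $j\in\mathcal C$ has a predecessor in
$\mathcal C$, so the linear map $\beta\mapsto Zw_j$ has norm
$\gtrsim\kappa_r$. For a standard Gaussian $\beta$ and a unit linear
functional $\phi$, the probability that $|\phi(\beta)|<t$ is at most $t^2$.
A union bound and normalization therefore give a unit vector $\beta$ with
\[
\|Zw_j\|\gtrsim\kappa_r\qquad\mbox{for all }j\in\mathcal C .
\]
For these $j$, replace $F_j$ by
\[
F_j-\beta_j(Zw_j)^*/\|Zw_j\|^2 .
\]
The new Jacobian annihilates $v\ne0$. Thus $J$ has a zero at distance
$\lesssim1/\kappa_r$ from the center. This distance is at least $1/\Lambda$,
which proves the claim.

By \eqref{eq:A2}, all $\kappa_i\lesssim1$. The top block of $E_i$ is at
distance at least $1/\Lambda$ from the singular matrices. The equation
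$E_i\xi_i=\beta_i-F_iZw_i$ then gives $\|\xi_i\|\lesssim\|\beta\|$ for
arbitrary $\beta$. Hence $\|D^{-1}\|\lesssim1$.

\section{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}

By Theorem~\ref{thm:special}, we may take $d=r$. Now $\lesssim$ allows
exponents that depend on $r$. Call the entries of $T_i$ in the positions
$(p_{ij}+1,j)$, $j\le r$, its \emph{pivots}. They lie in distinct rows. Let
$f$ be the product of $J$, of all pivots, and of all $\det T_i$. It is a
nonzero polynomial of degree $m^{O(1)}$. Fix a point as in Assumption~I.

\medskip
\noindent\textbf{Elimination of the flags.} We first pass to the usual
description of the normal spaces of Schubert varieties, as in
\cite{Belkale}. Form $L_i$ from the $m\times m$ identity by replacing column
$p_{ij}+1$ with column $j$ of $T_i$, for each $j\le r$. Then $L_i$ is lower
triangular, $|\det L_i|\ge\Lambda^{-r}$, and all but $2r$ of its singular
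values equal one. Hence $\|L_i^{\pm1}\|\lesssim1$. Left multiplication by
$L_i^{\pm1}$ preserves the matrices that vanish on $\mathcal Z_i$. So
replacing $T_i$ by $L_i^{-1}T_i$ in \eqref{eq:D} changes $\|Dv\|$ by a
factor $\lesssim1$ in either direction.

Column $j\le r$ of $L_i^{-1}T_i$ is the coordinate vector with index
$p_{ij}+1$. Let $S_i$ be the $c\times c$ block of $L_i^{-1}T_i$ in the
nonpivot rows and the last $c$ columns. A position $(p_{ia}+1,j)$ lies in
$\mathcal Z_i$ exactly when $a>j$. The equations in the pivot rows
therefore determine the entries of $\xi_i$ from $Z$, one each. Among the
first $p_{ij}$ rows, exactly $\lambda^i_j$ are nonpivot rows. The remaining
equations form the map
\[
M(Z)=\big((S_iZg_i)_{aj}:\ i\le n,\ j\le r,\ a\le\lambda^i_j\big).
\]
Thus $D$ is singular if and only if $M$ is, and
$\|D^{-1}\|\lesssim1+\|M^{-1}\|$.

Any change of $S_i$ is produced by the same change in the corresponding
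block of $T_i$. Since $\det T_i$ has no nearby zero, the least singular
value of $S_i$ is at least $1/\Lambda$.

\medskip
\noindent\textbf{Rounding a near-kernel vector.} Suppose that $Z$ has
singular values $1=z_1\ge z_2\ge\cdots$, padded with zeros, and that
$\|M(Z)\|\le\eta<1$. Put
\[
\eta_k=\eta^{(2r)^{k-r}}\qquad(0\le k\le r),
\]
so that $\eta_k=\eta_{k-1}^{2r}$ and $\eta_r=\eta$. We assume that
$\eta_0\le\Lambda^{-C'}$ for a large $C'=C'(r)$ and derive a contradiction.
This will show that $\|M^{-1}\|\lesssim1$.

Let $k\ge1$ be the least index with $z_{k+1}\le\eta_k$. Then $k\le r$ and
$z_k\ge\eta_{k-1}$. Let $Z'$ be the best rank-$k$ approximation of $Z$. We
have $\|M(Z')\|\lesssim\eta_k$.

Fix $i$ and put $Y=S_iZ'Q_i$. This matrix has rank $k$, and its $k$th
singular value is $\gtrsim\eta_{k-1}$. Set the first $\lambda^i_j$ entries of
column $j$ to zero, for every $j$. The result $Y^0$ satisfies
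$\|Y^0-Y\|\lesssim\eta_k$. In particular, any $k+1$ of its columns span a
volume $\lesssim\eta_k$.

Process the columns of $Y^0$ from left to right, with a threshold $t\le1$.
If a column is within $t$ of the span of the columns kept so far, replace
it by its projection onto that span. Otherwise keep it. Since $\lambda^i_j$
is nonincreasing in $j$, the prescribed zeros survive. Any $k+1$ kept
columns would span a volume of at least $t^r$. Hence a threshold
$t=\Lambda^{O(1)}\eta_k^{1/r}$ keeps at most $k$ columns. The resulting
matrix $Y^1$ has rank at most $k$, has the prescribed zeros, and satisfies
\[
\|Y^1-Y\|\lesssim\eta_{k-1}^2 .
\]

In singular vector bases, write $Y=\diag(\Sigma,0)$. Let $Y_{11}$, $Y_{12}$
and $Y_{21}$ be the corresponding blocks of $Y^1$. For large $C'$, the block
$Y_{11}$ is invertible and $\|Y_{11}^{-1}\|\lesssim1/\eta_{k-1}$. The rank
condition then gives
\[
Y^1=\begin{bmatrix}Y_{11}\Sigma^{-1}&0\\ Y_{21}\Sigma^{-1}&I\end{bmatrix}
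Y\begin{bmatrix}I&Y_{11}^{-1}Y_{12}\\0&I\end{bmatrix}.
\]
Both outer factors differ from the identity by
$\lesssim\eta_{k-1}\le\eta_0$. Absorb them into $S_i$ and $g_i$, for every
$i$. The new map $M$ annihilates $Z'\ne0$. So $J$ has a zero at distance
$\lesssim\eta_0$, which is less than $1/\Lambda$ for large $C'$. This is the
required contradiction.

\section{Proofs of Lemmas \ref{lem:warm} and \ref{lem:metro}}\label{app:prob}

\subsection{Proof of Lemma \ref{lem:warm}}

We have $\|D\|\le\|T\|$ and $\dim\mathcal X\le P^4$. Therefore
\[
e^{-P^5}\le W\le(\|T\|^2+P^3)^{P^4}.
\]
The Gaussian factor in \eqref{eq:nu} is at least $\exp(-P^{O(1)})$ for
$\|T\|\le1$. It is at most $e^{-\|T\|^2/4}$ for $\|T\|\ge2P^3$. Hence the
normalizing constant lies between $\exp(-P^{O(1)})$ and $\exp(P^{O(1)})$.
For a large absolute constant $c_1$, it follows that
$\mu_1\le\exp(P^{c_1})\nu$ and
\[
\nu(\|T\|>R)\le\exp(P^{c_1}-R^2/8)\qquad(R\ge2P^3).
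\]
Domination by a multiple of $\nu$ is retained by every move that preserves
$\nu$. Taking $R=P^{c_1}$ proves the lemma.

\subsection{Distance to a Hypersurface}

The following estimate is of a familiar type. We include a proof because
the random point is real while the zeros are complex.

\begin{lemma}\label{lem:tube}
Let $f\ne0$ be a polynomial of degree at most $q$ on $\C^k$, and let $x$ be
uniform on $[-1,1]^k$. The probability that $f$ has a zero within distance
$\epsilon$ of $x$ is at most $160q^2k^2\epsilon$.
\end{lemma}
\begin{IEEEproof}
We use two classical inequalities for a polynomial $p$ of degree at most
$j$. In one variable, Bernstein's inequality gives
$|p(\sqrt{-1})|\le(1+\sqrt2)^j\max_{[-1,1]}|p|$. In $k$ variables, the
Remez inequality of \cite{BG} gives
$\max_{[-1,1]^k}|p|\le(8k)^j\sup_E|p|$ for any subset $E$ with half the
volume of the cube.

Almost surely $f(x)\ne0$. Expand $f(x+u)/f(x)=1+\sum_{j\ge1}f_j(u)$ into
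homogeneous parts. Suppose that $f$ has a zero within $\epsilon$ of $x$.
Then $|f_j(u)|\ge(2\epsilon)^{-j}$ for some $j$ and some complex $u$ with
$\|u\|\le1$. Apply Bernstein's inequality to
$t\mapsto f_j(\mathrm{Re}\,u+t\,\mathrm{Im}\,u)$. It shows that the maximum
of $|f_j|$ on the real cube is at least $(10\epsilon)^{-j}$. By the Remez
inequality, $|f_j(u)|\ge(80k\epsilon)^{-j}$ for at least half of the $u$ in
the cube.

Up to sign, $f_j(u)$ is the $j$th elementary symmetric function of the
reciprocals of the roots of $t\mapsto f(x+tu)$. For these $u$, some root
therefore has modulus at most $\epsilon'=80qk\epsilon$.

Now fix $u\ne0$ in the cube and let $x$ vary. On almost every line parallel
to $u$, the parameters within $\epsilon'$ of a root form a set of length at
most $2q\epsilon'$. The flux of $u$ into the cube is at most $k2^{k-1}$. So
the probability of such a root is at most $qk\epsilon'$. Fubini's theorem
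gives the bound $2qk\epsilon'$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:metro}}

Consider one Metropolis step from a state with $\|T\|\le P^{c_1}$.

\medskip
\noindent\textbf{The proposal is often accepted.} Fix $(\zeta,Y)$, and let
$z(t)$ be the proposal. The function $W$ is a polynomial of degree at most
$q_0=4\dim\mathcal X$ in the real coordinates of $((Q_i),T)$. Hence
\[
p(t)=W(z(t))\prod_i|\det(I-t\zeta_i)|^{2q_0}
\]
is a positive polynomial of degree at most $q_1=m^{O(1)}$, whatever the
value of $\rho$. If $c_2$ is a large absolute constant, the product of
determinants lies in $[1,2]$ for $t\in[0,h]$. The Gaussian factor in
\eqref{eq:nu} also changes by a factor of at most two.

Markov's inequality for polynomials gives
$|p'|\le(2q_1^2/h)\max_{[0,h]}p$ on $[0,h]$. Thus $p\ge p(0)/2$ on an
interval of length $h/(4q_1^2)$ next to its maximizer. On that interval the
acceptance probability is at least $1/8$. The step is therefore accepted
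with probability at least $\alpha=1/(32q_1^2)$. We take $c_2$ so large that
$s\alpha\ge P$.

\medskip
\noindent\textbf{The proposal is well conditioned.} Let $f$ be the
polynomial of Assumption~I, and fix $t>0$. Allow the coordinates of
$(\zeta,Y)$ to be complex, and put
\begin{align*}
\tilde f(\zeta,Y)={}&f\big((Q_i\cay(t\zeta_i))_i,\ T+tY\big)\\
&\times\prod_i\det(I-t\zeta_i)^{\deg f}.
\end{align*}
This is a polynomial of degree $m^{O(1)}\deg f$. It is nonzero, since the
complex span of $\mathfrak u(r)$ is $\C^{r\times r}$.

The inverse of $\cay$ is $g\mapsto I-2(I+g)^{-1}$. It is $2$-Lipschitz where
$g-I$ has operator norm at most one. So if $f$ has a zero within
$\epsilon\le1/2$ of the proposal, then $\tilde f$ has a zero within
$2\epsilon/t$ of $(\zeta,Y)$.

Let $\theta'=\theta/s$. We have $t\ge h\theta'/2$ with probability
$1-\theta'/2$. By Lemma~\ref{lem:tube}, except with total probability
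$\theta'$, the proposal is at distance at least
$\theta'^2P^{-O(C_0+1)}$ from the zeros of $f$. Assumption~I then gives
$\|D^{-1}\|\le(P/\theta)^{C_1}$ at the proposal, with $C_1$ depending only on
$C_0$.

\medskip
Finally, consider all $s$ steps. By Lemma~\ref{lem:warm}, they all start
with $\|T\|\le P^{c_1}$, except with probability $se^{-P}$. From such an
initial state, the probability that no proposal is accepted is at most
$(1-\alpha)^s\le e^{-P}$. The probability that some proposal made from such
a state violates the conditioning bound is at most $s\theta'=\theta$.
Outside these events, the final state is the last accepted proposal, and it
satisfies the bound. Since $(s+1)e^{-P}\le e^{-P/2}$ for large $P$, the
lemma follows.

\begin{thebibliography}{99}
\bibitem{CR} E.~Cand\`es and B.~Recht, ``Exact matrix completion via convex
optimization,'' \emph{Found. Comput. Math.}, vol.~9, 2009.
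\bibitem{KMO} R.~Keshavan, A.~Montanari, and S.~Oh, ``Matrix completion from
a few entries,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{GLM} R.~Ge, J.~Lee, and T.~Ma, ``Matrix completion has no spurious
local minimum,'' in \emph{Proc. NIPS}, 2016.
\bibitem{Yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou,
``Achieving order-optimal matrix completion via nuclear norm
minimization,'' arXiv:2612.05894, 2026.
\bibitem{Peeters} R.~Peeters, ``Orthogonal representations over finite
fields and the chromatic number of graphs,'' \emph{Combinatorica},
vol.~16, 1996.
\bibitem{HMRW} M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz,
``Computational limits for matrix completion,'' in \emph{Proc. COLT}, 2014.
\bibitem{CH} D.~Chawin and I.~Haviv, ``New hardness results for low-rank
matrix completion,'' arXiv:2506.18440, 2025.
\bibitem{DKM} W.~Dai, E.~Kerman, and O.~Milenkovic, ``A geometric approach
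to low-rank matrix completion,'' arXiv:1006.2086, 2010.
\bibitem{HSS} B.~Huber, F.~Sottile, and B.~Sturmfels, ``Numerical Schubert
calculus,'' \emph{J. Symbolic Comput.}, vol.~26, 1998.
\bibitem{LMSVV} A.~Leykin, A.~Mart\'in del Campo, F.~Sottile, R.~Vakil, and
J.~Verschelde, ``Numerical Schubert calculus via the
Littlewood--Richardson homotopy algorithm,'' arXiv:1802.00984, 2018.
\bibitem{SS} M.~Shub and S.~Smale, ``Complexity of Bezout's theorem V:
Polynomial time,'' \emph{Theoret. Comput. Sci.}, vol.~133, 1994.
\bibitem{BP} C.~Beltr\'an and L.~M. Pardo, ``Fast linear homotopy to find
approximate zeros of polynomial systems,'' \emph{Found. Comput. Math.},
vol.~11, 2011.
\bibitem{BC} P.~B\"urgisser and F.~Cucker, ``On a problem posed by Steve
Smale,'' \emph{Ann. of Math.}, vol.~174, 2011.
\bibitem{Lairez} P.~Lairez, ``Rigid continuation paths I. Quasilinear
average complexity for solving polynomial systems,'' \emph{J. Amer. Math.
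Soc.}, vol.~33, 2020.
\bibitem{ABBCS} D.~Armentano, C.~Beltr\'an, P.~B\"urgisser, F.~Cucker, and
M.~Shub, ``A stable, polynomial-time algorithm for the eigenpair
problem,'' \emph{J. Eur. Math. Soc.}, vol.~20, 2018.
\bibitem{ST} D.~Spielman and S.-H. Teng, ``Smoothed analysis of algorithms:
Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM},
vol.~51, 2004.
\bibitem{Lev} K.~Levenberg, ``A method for the solution of certain
non-linear problems in least squares,'' \emph{Quart. Appl. Math.}, vol.~2,
1944.
\bibitem{Duff} T.~Duff, C.~Hill, A.~Jensen, K.~Lee, A.~Leykin, and
J.~Sommars, ``Solving polynomial systems via homotopy continuation and
monodromy,'' \emph{IMA J. Numer. Anal.}, vol.~39, 2019.
\bibitem{HMC} S.~Duane, A.~Kennedy, B.~Pendleton, and D.~Roweth, ``Hybrid
Monte Carlo,'' \emph{Phys. Lett. B}, vol.~195, 1987.
\bibitem{BCESZ} K.~Balasubramanian, S.~Chewi, M.~Erdogdu, A.~Salim, and
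S.~Zhang, ``Towards a theory of non-log-concave sampling: First-order
stationarity guarantees for Langevin Monte Carlo,'' in \emph{Proc. COLT},
2022.
\bibitem{LMRRW} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and
D.~X. Wu, ``Locally stationary distributions: A framework for analyzing
slow-mixing Markov chains,'' in \emph{Proc. FOCS}, 2024.
\bibitem{Kleiman} S.~Kleiman, ``The transversality of a general
translate,'' \emph{Compositio Math.}, vol.~28, 1974.
\bibitem{Fulton} W.~Fulton, \emph{Young Tableaux}. Cambridge University
Press, 1997.
\bibitem{Ortega} J.~M. Ortega, ``The Newton--Kantorovich theorem,''
\emph{Amer. Math. Monthly}, vol.~75, 1968.
\bibitem{Rump} S.~M. Rump, ``Ill-conditioned matrices are componentwise
near to singularity,'' \emph{SIAM Rev.}, vol.~41, 1999.
\bibitem{Belkale} P.~Belkale, ``Geometric proofs of Horn and saturation
conjectures,'' \emph{J. Algebraic Geom.}, vol.~15, 2006.
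\bibitem{BG} Yu.~Brudnyi and M.~Ganzburg, ``On an extremal problem for
polynomials in $n$ variables,'' \emph{Math. USSR Izv.}, vol.~7, 1973.
\end{thebibliography}

\end{document}
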